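# Optimal Purification in Lipschitz Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Lipschitz game, no player can change the payoff of another by more than $\delta$. Azrieli and Shmaya (2013) showed, by sampling from a mixed equilibrium, that every such game with $n$ players and $m$ actions has a pure profile in which all regrets are $O(\delta\sqrt{n\ln(nm)})$. Their lower bound for two actions is $\Omega(\delta\sqrt n)$. We close this gap by showing that the optimal guarantee is $\Theta(\delta\min\{n,\sqrt{n\ln m}\})$. The same argument proves that Spencer's discrepancy bound holds without additivity. Given $n$ arbitrary set functions with bounded marginals, the ground set can be split into two parts whose values differ by $O(\sqrt n)$ under every function.

## 1 Introduction

Every finite game has a Nash equilibrium, but the players may have to randomize. When there are many players and each has little influence on the others, one expects randomization to be nearly unnecessary. Turning a mixed equilibrium into an approximate pure one is called *purification*.

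Consider a game with $n$ players, in which player $i$ chooses an action $x_i\in[m]$ and receives a real payoff $u_i(x)$. The game is *$\delta$-Lipschitz* if changing the action of one player changes the payoff of each other player by at most $\delta$. The *regret* of player $i$ at a pure profile $x$ is
$$\max_a u_i(a,x_{-i})-u_i(x).$$
How small can we make all regrets at once?

Sampling from a mixed equilibrium gives each player a regret of order $\delta\sqrt{n\ln m}$. A union bound over the players then raises this to $\delta\sqrt{n\ln(nm)}$. To our knowledge, it has remained open since the work of Azrieli and Shmaya (2013) whether this last loss is necessary, even for $m=2$.

A similar loss occurs in boosting, when a voting classifier is sparsified by sampling its voters. Grønlund, Larsen and Mathiasen (2019) removed it by using discrepancy minimization in place of sampling. Their argument depends on margins being linear in the weights. Our main contribution is to obtain the same saving for arbitrary Lipschitz functions, which determines the optimal regret for all $n$ and $m$.

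### 1.1 Previous Work on Purification and Discrepancy

**Upper Bounds.** Kalai (2004) used concentration to purify equilibria of large games. Azrieli and Shmaya (2013) proved the general bound $\delta\sqrt{8n\ln(2mn)}$.

Spencer (1985) showed that for any $n$ linear functions on $\{-1,1\}^N$ with coefficients in $[-1,1]$, some point makes all of them $O(\sqrt{d\ln(2n/d)})$ in absolute value, where $d=\min\{n,N\}$. Recent extensions, such as the matrix version of Akbas and Sra (2026), still concern signed sums.

Hollender et al. (2025) and Dupré la Tour and Fujii (2025) dropped additivity. For $n$ set functions $v_j$ whose marginals are at most $1$ in absolute value, they find a set $S$ with $|v_j(S)-v_j(S^c)|=O(\sqrt{n\ln n})$ for all $j$. They obtain a fractional solution from topology and round it at random, so the logarithm again comes from a union bound. This is the best bound we know of.

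**Lower Bounds.** Azrieli and Shmaya (2013) constructed two-action games in which every pure profile has a player with regret $\Omega(\delta\sqrt n)$. For discrepancy, Hadamard matrices give $\Omega(\sqrt n)$. Both problems thus had a gap of $\sqrt{\ln n}$.

### 1.2 Our Results

We close both gaps.

**Theorem 1.1.** *Let $n,m\ge2$ and $\delta>0$. Every $\delta$-Lipschitz game with $n$ players and $m$ actions per player has a pure profile in which all regrets are $O(\delta\min\{n,\sqrt{n\ln m}\})$. There is such a game in which every pure profile has a player with regret $\Omega(\delta\min\{n,\sqrt{n\ln m}\})$.*

Call a function $f$ on a product of finite sets *Lipschitz* if $|f(x)-f(x')|\le\operatorname{dist}(x,x')$, where $\operatorname{dist}$ is the Hamming distance.

**Theorem 1.2.** *Let $F_1,\dots,F_n:\{-1,1\}^N\to\mathbb R$ be Lipschitz, with $F_j(-x)=-F_j(x)$, and let $d=\min\{n,N\}$. Then some $x$ satisfies*
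$$\max_j|F_j(x)|\le12000\sqrt{d\ln(2e^2n/d)}.$$

Taking $F_j=(v_j(S)-v_j(S^c))/2$ gives the optimal bound $O(\sqrt n)$ for non-additive set functions. Section 4 gives an application to generalized Kneser graphs.

### 1.3 From Linear to Lipschitz Functions

Grønlund et al. (2019) repeatedly halve the support of a mixture while preserving every margin. Each error is charged to the current support size, so the total is a geometric sum dominated by one scale. A similar sum appears in our proof. Their conclusion, however, is false for Lipschitz functions.

To see this, divide $N$ signs into $L\approx\log_2N$ blocks of equal odd size. For $s\in\{-1,1\}^L$, let $f_s(x)$ be the distance from $x$ to the set of points whose block majorities are $s$. Every $f_s$ has mean $\Theta(\sqrt{N\ln N})$ under the uniform distribution, yet at every point some $f_s$ vanishes. No rounding of this distribution improves on sampling.

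We therefore change the mixed objects to which the fixed point argument is applied, and allow distributions with a limited amount of correlation. We show that the distributions meeting our guarantees form a set with no homology in high dimensions. This suffices to run the arguments of Brouwer and Borsuk–Ulam inside that set.

Three ingredients come from elsewhere. The smoothed maximum is the regularizer of Allen-Zhu et al. (2015), which Pesenti and Vladu (2023) used to prove Spencer's theorem. Total correlation is a standard measure of distance from a product distribution; see Austin (2020). Deducing vanishing homology from a bound on Morse indices is the method of Andreotti and Frankel (1959).

## 2 Purification via Correlated Distributions

Let $X=A_1\times\dots\times A_N$ be a product of finite sets. A *box* is a nonempty subset $\sigma=S_1\times\dots\times S_N$. Its *dimension* is $\dim\sigma=\sum_i(|S_i|-1)$, and its *width* is the number of $i$ with $|S_i|>1$. We write $\Delta(\sigma)$ for the simplex of all distributions on $\sigma$. Boxes correspond to the faces of the polytope $P=\prod_i\Delta(A_i)$. All chains and homology groups have coefficients in $\mathbb Z_2$.

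Both upper bounds follow from the next theorem.

**Theorem 2.1 (Filling Theorem).** *Let $1\le d\le k$ and $R=\sqrt{d\ln(e^2k/d)}$. Let $f_1,\dots,f_k:X\to\mathbb R$ be Lipschitz, and let $\ell:X\to[k]$ satisfy $f_{\ell(x)}(x)\ge0$ for all $x$. Let $I_1,\dots,I_s\subseteq[k]$, where $s\ge0$, have size at most $k/d$ and satisfy $\max_{j\in I_h}f_j(x)\ge0$ for all $x$ and $h$.*

*Then there are sets $G_\sigma\subseteq\Delta(\sigma)$, one for each box of width at most $d$, with the following properties.*

1. *$G_{\{x\}}$ consists of the point mass at $x$, and $G_\tau\subseteq G_\sigma$ whenever $\tau\subseteq\sigma$.*
2. *If $\mu\in G_\sigma$ and $I$ is one of $\ell(\sigma),I_1,\dots,I_s$, then $\max_{j\in I}\mathbb E_\mu f_j\ge-12000R$.*
3. *$\tilde H_q(G_\sigma)=0$ for all $q\ge\dim\sigma-1$.*
4. *Suppose $X=\{-1,1\}^N$, $s=0$, and a permutation $j\mapsto\bar j$ satisfies $f_{\bar j}(x)=f_j(-x)$ and $\ell(-x)=\overline{\ell(x)}$. Then the map $x\mapsto-x$ takes $G_\sigma$ to $G_{-\sigma}$.*

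Properties 1 and 3 give a chain map $\varphi$ that assigns to each face $\sigma$ of width at most $d$ a singular chain in $G_\sigma$. Send each vertex to its point mass. Once $\varphi$ is defined on the proper faces of $\sigma$, the chain $\varphi(\partial\sigma)$ is a reduced cycle of dimension $\dim\sigma-1$ in $G_\sigma$. Let $\varphi(\sigma)$ be any chain in $G_\sigma$ with this boundary.

We first show that this suffices for our main results.

*Proof of the upper bound in Theorem 1.1.* If all players best respond to one fixed profile, the resulting regrets are at most $2\delta n$. It remains to prove the bound $O(\delta\sqrt{n\ln m})$.

Let $X=[m]^n$, $d=n$, $k=2nm$ and $\Lambda=12000R$. The functions
$$r_{ia}(x)=\frac{\max_{a'}u_i(a',x_{-i})-u_i(a,x_{-i})}{2\delta}$$
are Lipschitz. We claim that some $x$ has $r_{ix_i}(x)<3\Lambda$ for all $i$.

Suppose not. Apply Theorem 2.1 to the functions $r_{ia}-3\Lambda$ and $-r_{ia}$. Label each $x$ by a function $r_{ix_i}-3\Lambda$ that is nonnegative at $x$. Let $I_i$ index the functions $-r_{i1},\dots,-r_{im}$, whose maximum is always zero. By Property 2, every $\mu\in G_\sigma$ satisfies two conditions:

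- every player $i$ has an action $a$ with $\mathbb E_\mu r_{ia}\le\Lambda$;
- some player $i$ has an action $a\in S_i$ with $\mathbb E_\mu r_{ia}\ge2\Lambda$.

Let $E=\{z\in\mathbb R^{n\times m}:\sum_az_{ia}=0\text{ for all }i\}$. By the first condition, the formula
$$\zeta(\mu)_{ia}=\frac{(2\Lambda-\mathbb E_\mu r_{ia})_+}{\sum_{a'}(2\Lambda-\mathbb E_\mu r_{ia'})_+}-\frac1m$$
defines a continuous map $\zeta:G_X\to E$. By the second condition, $\zeta$ maps $G_\sigma$ into
$$Y_\sigma=\{z\in E:z_{ia}<0\text{ for some }i\text{ and some }a\in S_i\}.$$
These sets increase with $\sigma$, and $Y_X=E\setminus\{0\}$.

Let $o$ be the center of $P$, and let $\sigma$ be a proper face with center $o_\sigma$. The map $p\mapsto o-p$ sends this face into $Y_\sigma$. Indeed, some $i$ has $|S_i|<m$, and then some $a\in S_i$ has $p_{ia}>1/m$. Moreover, the entries of $o-o_\sigma$ with $a\in S_i$ are all nonpositive. Hence $Y_\sigma$ is star-shaped about $o-o_\sigma$.

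The acyclic carrier theorem (Munkres, 1984, §13) states that two augmentation-preserving chain maps carried by the same increasing family of acyclic sets are chain homotopic. Thus $\zeta_*\varphi(\partial P)$ is homologous in $E\setminus\{0\}$ to the sphere $o-\partial P$, whose reduced homology class is nonzero. But $\zeta_*\varphi(\partial P)$ is the boundary of $\zeta_*\varphi(P)$, a contradiction. ∎

*Proof of Theorem 1.2.* Let $k=2n$ and $\Lambda=\min_x\max_j|F_j(x)|$, and suppose $\Lambda>12000R$. Apply Theorem 2.1 with $s=0$ to the functions $\pm F_j-\Lambda$, giving opposite labels to antipodal points. By Property 2, the odd map $\mu\mapsto\mathbb E_\mu F\in\mathbb R^n$ vanishes on no $G_\sigma$.

Write $\iota$ for the antipodal map. No proper face of the cube is fixed by $\iota$. By Property 4 we can therefore choose $\varphi$ to commute with $\iota$ on proper faces.

We construct chains $e_0,\dots,e_n$ in $\bigcup_\sigma G_\sigma$ such that $e_0$ is a point and
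$$\partial e_q=(1+\iota)e_{q-1}.$$
The right side is always a reduced cycle. Cellular chains satisfying these equations therefore exist in the sphere $\partial P$ for $q\le N-1$. Their images under $\varphi$ give $e_q$ for $q\le\min\{n,N-1\}$. If $N\le n$, then $X$ itself has width $d$, and Properties 3 and 4 for $G_X$ give $e_N,\dots,e_n$.

We finish with the homological Borsuk–Ulam argument (Walker, 1983). Map the chains to $S^{n-1}$ by normalizing $\mathbb E_\mu F$, and let $\bar e_q$ be their projections to $\mathbb{RP}^{n-1}$. These projections are cycles. The connecting homomorphism in the transfer sequence of the double cover sends $[\bar e_q]$ to $[\bar e_{q-1}]$. Since $[\bar e_0]\ne0$, we get $[\bar e_n]\ne0$. This contradicts $H_n(\mathbb{RP}^{n-1})=0$. ∎

The rest of this section proves Theorem 2.1. We define $G_\sigma$ by one inequality, reduce Property 3 to a bound on Morse indices, and obtain that bound from a trace computation.

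### 2.1 The Admissible Distributions

Set
$$\alpha=\frac1{40000},\qquad \beta=\frac1{\ln(e^2k/d)}\le\frac12,\qquad b=1600R.$$
Then
$$(k/d)^\beta\le e\qquad\text{and}\qquad\frac{d}{\alpha\beta b^2}=\frac1{64}.\tag{1}$$

Fix a box $\sigma$ of width at most $d$. For $\mu\in\Delta(\sigma)$, let $p_{ia}=\Pr_\mu[x_i=a]$ and $y_j=\mathbb E_\mu f_j$. With $H$ denoting entropy in natural units, define
$$V=\sum_{i,a}p_{ia}(1-p_{ia}),\qquad K=\sum_iH(p_i)-H(\mu).$$
The quantity $V\in[0,d]$ plays the role of the support size, and it vanishes only at point masses. The *total correlation* $K$ is nonnegative and vanishes on product distributions.

Let $x^0\in\sigma$ have a most likely symbol in every coordinate. Since $1-\max_ap_{ia}\le1-\sum_ap_{ia}^2$, we have
$$\mathbb E_\mu\operatorname{dist}(x,x^0)\le V,\qquad\text{and hence}\qquad|y_j-f_j(x^0)|\le V.\tag{2}$$

**The budget.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ up to $16$ and equal to $1$ from $32$ on. Define $g$ on $[0,d]$ by $g(0)=1$ and
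$$g'(v)=\frac18+\chi(v)\left(\frac18+\frac14(v/d)^{1/3}\right).$$
Then $1/8\le g'\le1/2$, and $g''=0$ for $v\le16$. For $v\ge32$, integration gives $g(v)\le\frac v4+\frac3{16}d(v/d)^{4/3}-1$. Therefore
$$g(v)\le v\qquad\text{and}\qquad vg'(v)-g(v)\ge1+\frac d{16}(v/d)^{4/3}\qquad(32\le v\le d).\tag{3}$$
This is where the geometric sum enters. Beyond $v=32$, each doubling of $v$ raises the slope by $O((v/d)^{1/3})$, and these increases have a bounded total.

**The smoothed maxima.** Put $I_0=\ell(\sigma)$ and $\rho_0=bd^{-\beta}$, and put $\rho_h=b$ for $1\le h\le s$. Define
$$B_h(y)=\max_{\pi\in\Delta(I_h)}\ \sum_{j\in I_h}\left(\pi_jy_j+\frac{\rho_h}{1-\beta}\pi_j^{1-\beta}\right).$$
Since $\sum_j\pi_j^{1-\beta}\le|I_h|^\beta$, equation (1) gives
$$\max_{j\in I_h}y_j\le B_h(y)\le\max_{j\in I_h}y_j+6b.\tag{4}$$

The maximizer is $\pi_{hj}=(\rho_h/(z-y_j))^{1/\beta}$, where $z>\max_{j\in I_h}y_j$ is determined by $\sum_j\pi_{hj}=1$. So $B_h$ is smooth, with gradient $\pi_h$. Differentiating again, with $w_{hj}=\pi_{hj}^{1+\beta}/(\beta\rho_h)$, gives
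$$\nabla^2B_h=\operatorname{diag}(w_h)-\frac{w_hw_h^\top}{\sum_jw_{hj}}\preceq\operatorname{diag}(w_h).\tag{5}$$

**The costs.** Define
$$c_j=\alpha\operatorname{Var}_\mu(f_j)\quad(1\le j\le k),\qquad\tilde c_h=\frac Vb\bigl(-32-B_h(y)\bigr)\quad(0\le h\le s).$$
Let $c_{\max}\ge0$ be the largest of all these costs, and set
$$G_\sigma=\{\mu\in\Delta(\sigma):K+c_{\max}<g(V)\}.$$

*Proof of Properties 1, 2 and 4.* At a point mass, $K$, $V$ and all costs vanish, while $g(0)=1$. Enlarging the box changes only $I_0$. This can only increase $B_0$ and decrease $\tilde c_0$, which proves Property 1. Property 4 holds because the definition is symmetric.

By (2), $\max_{j\in I_h}y_j\ge-V$ for every $h$. This proves Property 2 when $V\le32$, and it also shows that
$$V\le32\quad\Longrightarrow\quad\tilde c_h\le0\text{ for all }h.\tag{6}$$
When $V>32$, every $\mu\in G_\sigma$ has $\tilde c_h<g(V)\le V$, so $B_h(y)>-32-b$. By (4), $\max_{j\in I_h}y_j>-32-7b\ge-12000R$. ∎

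### 2.2 Filling via Morse Theory

Property 3 is trivial for a vertex, so let $D=\dim\sigma\ge1$. We work in the interior of $\Delta(\sigma)$.

For small $\eta>0$, let $r=1/\eta$, and define a smoothed maximum of the costs and a boundary barrier by
$$M=\Bigl(\eta^r+\sum_jc_j^r+\sum_h(\tilde c_h)_+^r\Bigr)^{1/r},\qquad W=-\sum_{x\in\sigma}\ln\mu(x).$$
Then $M\ge\max\{\eta,c_{\max}\}$, and $M\to c_{\max}$ uniformly as $\eta\to0$.

As a function of the costs, $M$ is convex and $C^2$. Its partial derivatives are $\lambda_j=(c_j/M)^{r-1}$ and $\tilde\lambda_h=((\tilde c_h)_+/M)^{r-1}$, which lie in $[0,1]$. For small $\eta$ they satisfy
$$\sum_j\lambda_j+\sum_h\tilde\lambda_h\le(k+s+1)^\eta\le2,\qquad\sum_j\lambda_jc_j+\sum_h\tilde\lambda_h\tilde c_h\le M,\tag{7}$$
where the first inequality is Hölder's. For $0<t\le1$, put
$$\Phi_t=K-g(V)+tM+\eta W.$$

We need two lemmas. Say that a quadratic form has *small index* if it is positive definite on a subspace of codimension at most $D-1$.

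**Lemma 2.1.** *For all sufficiently small $\eta$ and all $t\in(0,1]$, the Hessian of $\Phi_t$ has small index at every point where $\Phi_t$ and its gradient both vanish.*

**Lemma 2.2.** *Let $U$ be a $C^2$ function with compact sublevel sets on an open subset $\Omega$ of a Euclidean space. Suppose its Hessian has small index at every critical point with $U\ge1$. If $q\ge D-1$, then every $q$-cycle in $\{U<1\}$ that bounds in $\Omega$ also bounds in $\{U<1\}$.*

We prove Lemma 2.1 in Section 2.3. Lemma 2.2 is standard Morse theory.

*Proof of Lemma 2.2.* Let $z=\partial w$ be such a cycle. Choose $u_0<1<u_1$ with $z$ in $\{U<u_0\}$ and $w$ in $\{U<u_1\}$. Having small index is an open condition. By compactness, we can take $u_0$ so close to $1$ that the condition holds at all critical points with $U\ge u_0$.

Approximate $U$ in the $C^2$ norm on $\{U\le u_1+2\}$ by a smooth Morse function. If the approximation is close enough, its critical points with $U\ge u_0$ have index at most $D-1$. Take regular values near $(u_0+1)/2$ and $u_1+1$, and let $\Omega_0\subseteq\Omega_1$ be the corresponding compact sublevel sets inside $\{U<u_1+2\}$. Then $z$ lies in $\Omega_0\subseteq\{U<1\}$, and $w$ lies in $\Omega_1$.

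Up to homotopy, passing a critical point of index $i$ attaches a cell of dimension $i$ (Milnor, 1963, §3). Hence $H_{q+1}(\Omega_1,\Omega_0)=0$, and $z$ bounds in $\Omega_0$. ∎

*Proof of Property 3.* Let $z$ be a reduced $q$-cycle in $G_\sigma$ with $q\ge D-1$. The set $G_\sigma$ is relatively open in $\Delta(\sigma)$. After moving $z$ slightly toward the uniform distribution, we may assume that it lies in the interior.

The set of interior distributions with $K<g(V)$ is contractible. To see this, move $\mu$ along the segment to the product of its marginals. This fixes $V$ and does not increase $K$, by concavity of entropy. The interior product distributions form an open cell contained in the set. Hence $z=\partial w$ for a chain $w$ in this set.

Define
$$\Omega=\{K+\eta W<g(V)\},\qquad U=\frac M{g(V)-K-\eta W}\quad\text{on }\Omega.$$
Chains have compact support. For small $\eta$, therefore, $w$ lies in $\Omega$ and $z$ lies in $\{U<1\}$. Also $\{U<1\}\subseteq G_\sigma$. The sublevel sets of $U$ are compact, because $M\ge\eta$ and $W$ tends to infinity at the boundary of the simplex.

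At a critical point with $U\ge1$, take $t=1/U$. The identity
$$\Phi_t=(tU-1)\bigl(g(V)-K-\eta W\bigr)$$
shows that $\Phi_t$ and its gradient vanish there, and that its Hessian is a positive multiple of the Hessian of $U$. Lemmas 2.1 and 2.2 now show that $z$ bounds in $G_\sigma$. ∎

### 2.3 Bounding the Index

We use the following fact. For vectors $z_i$ in a Euclidean space, the form
$$\|u\|^2-\sum_i\langle u,z_i\rangle^2\tag{8}$$
is nonnegative on a subspace of codimension at most $\sum_i\min\{1,\|z_i\|^2\}$. To find the subspace, require $u\perp z_i$ whenever $\|z_i\|>1$. Also require $u$ to be orthogonal to the eigenvectors of $\sum_{\|z_i\|\le1}z_iz_i^\top$ with eigenvalue above $1$. Their number is at most the trace.

We also need an estimate for nearly pure distributions, proved in Section 2.4.

**Lemma 2.3.** *For all sufficiently small $\eta$ and all $t\in(0,1]$, if $\Phi_t$ and its gradient vanish at a point with $V\le32$, then $t\sum_j\lambda_jc_j\le V/16$ there.*

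*Proof of Lemma 2.1.* Let $\mu$ be a point where $\Phi_t$ and its gradient vanish. Since $\mu$ is interior, $V>0$. Since $\Phi_t=0$, we have
$$tM\le g(V).\tag{9}$$

Write tangent vectors as $\mu u$, where $\mathbb E_\mu u=0$, and use the inner product of $L^2(\mu)$. Dots denote derivatives along the straight line through $\mu$ in this direction. Then
$$\dot p_{ia}=\langle u,\mathbf 1_{x_i=a}-p_{ia}\rangle,\qquad\dot y_j=\langle u,f_j-y_j\rangle.$$
With sums taken over $a\in S_i$, direct differentiation gives
$$\ddot K=\|u\|^2-\sum_{i,a}\frac{\dot p_{ia}^2}{p_{ia}},\qquad\ddot V=-2\sum_{i,a}\dot p_{ia}^2,\qquad\ddot c_j=-2\alpha\dot y_j^2.$$
By (5), the second derivative of $\tilde c_h$ is at least
$$\frac{\tilde c_h}V\ddot V-\frac2b\dot V\dot B_h-\frac Vb\sum_{j\in I_h}w_{hj}\dot y_j^2.$$

If $V>16$, restrict to directions with $\dot V=0$, which costs at most one dimension. If $V\le16$, then $g''(V)=0$, and all $\tilde\lambda_h$ vanish by (6). In both cases the terms $g''(V)\dot V^2$ and $\tilde\lambda_h\dot V\dot B_h$ disappear. Put
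$$\theta=g'(V)-\frac tV\sum_h\tilde\lambda_h\tilde c_h\le\frac12.$$
Since $M$ is convex in the costs and $\ddot W>0$, every such $u\ne0$ satisfies
$$\ddot\Phi_t>\|u\|^2-\sum_{i,a}\Bigl(\frac1{p_{ia}}-2\theta\Bigr)\dot p_{ia}^2-\sum_j2t\alpha\lambda_j\dot y_j^2-\sum_{h,j}\frac{t\tilde\lambda_hVw_{hj}}b\,\dot y_j^2.$$

All coefficients in these three sums are nonnegative, so the right side has the form (8). In the first sum, the squared norms add up to
$$\sum_{i,a}\Bigl(\frac1{p_{ia}}-2\theta\Bigr)p_{ia}(1-p_{ia})=D-2\theta V.$$
In the second sum they add up to $2t\sum_j\lambda_jc_j$. In the third they are
$$Q_{hj}=\frac{t\tilde\lambda_hVw_{hj}}b\operatorname{Var}_\mu(f_j).$$
Thus the Hessian is positive definite on a subspace of codimension at most
$$\mathbf 1_{V>16}+D-2Vg'(V)+2t\Bigl(\sum_j\lambda_jc_j+\sum_h\tilde\lambda_h\tilde c_h\Bigr)+\sum_{h,j}\min\{1,Q_{hj}\}.\tag{10}$$
Codimension is an integer, so it suffices to show that (10) is less than $D$.

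**Case $V\le32$.** All $\tilde\lambda_h$ and $Q_{hj}$ vanish by (6). By Lemma 2.3 and $g'\ge1/8$, the quantity (10) is at most
$$\mathbf 1_{V>16}+D-V/8<D.$$

**Case $V>32$.** By (9) and (3), $t\operatorname{Var}_\mu(f_j)\le tM/\alpha\le V/\alpha$. Using (1), we obtain
$$Q_{0j}\le\frac1{64}(V/d)^2(d\pi_{0j})^{1+\beta},\qquad Q_{hj}\le\frac d{64}(V/d)^2\tilde\lambda_h\pi_{hj}\quad(h\ge1).$$
For $h=0$, use $\min\{1,Q\}\le Q^{1/(1+\beta)}$ and $1/(1+\beta)\ge2/3$. For $h\ge1$, use (7). Since $V\le d$, this gives
$$\sum_{h,j}\min\{1,Q_{hj}\}\le\frac d{16}(V/d)^{4/3}+\frac d{32}(V/d)^2\le\frac d8(V/d)^{4/3}.$$
By (7), (9) and (3), the quantity (10) is at most
$$1+D-2\bigl(Vg'(V)-g(V)\bigr)+\frac d8(V/d)^{4/3}\le D-1.\qquad∎$$

### 2.4 Nearly Pure Distributions

**Restatement of Lemma 2.3.** *For all sufficiently small $\eta$ and all $t\in(0,1]$, if $\Phi_t$ and its gradient vanish at a point with $V\le32$, then $t\sum_j\lambda_jc_j\le V/16$ there.*

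*Proof.* Let $\mu$ be such a point. We first show that $V$ is bounded below independently of $\eta$ and $t$. Constants in this step may depend on $\sigma$ and on the data of Theorem 2.1.

Let $\mu_*=\min_x\mu(x)$, and differentiate $\Phi_t$ toward the uniform distribution on $\sigma$. The term $\eta W$ contributes at most $\eta|\sigma|-\eta/(|\sigma|\mu_*)$. The term $K$ contributes $O(\ln(1/\mu_*))$. The remaining terms contribute $O(1)$, since $g(V)$ and the costs are smooth on the closed simplex and the weights $\lambda_j,\tilde\lambda_h$ lie in $[0,1]$. The derivative is zero, so
$$\eta/\mu_*=O\bigl(1+\ln(1/\mu_*)\bigr)=O(\mu_*^{-1/2}).$$
Hence $1/\mu_*=O(\eta^{-2})$, and $\eta W=O(\eta\ln(1/\eta))$.

Since $\Phi_t=0$ and $g\ge1$, it follows that $K+c_{\max}\ge1/2$ for small $\eta$. The distributions satisfying this inequality form a compact set that contains no point mass, so $V$ is bounded below on it. For small $\eta$ we therefore have
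$$\eta|\sigma|\le V/32.\tag{11}$$

Now let $\nu$ be the product distribution whose $i$th marginal is proportional to $p_{ia}e^{-2g'(V)p_{ia}}$. Differentiate $\Phi_t$ in the direction $\nu-\mu$.

- By the choice of $\nu$, the derivative of $K-g(V)$ equals $\sum_x(\nu(x)-\mu(x))(\ln\mu(x)-\ln\nu(x))$, which is at most $0$.
- The derivative of $\eta W$ is at most $\eta|\sigma|$.
- The derivative of $c_j$ is $\alpha\,\mathbb E_\nu(f_j-y_j)^2-c_j$.
- The costs $\tilde c_h$ do not contribute, by (6).

The total is zero, so (7) gives
$$t\sum_j\lambda_jc_j\le2\alpha\max_j\mathbb E_\nu(f_j-y_j)^2+\eta|\sigma|.\tag{12}$$

As $g'\le1/2$, each marginal probability of $\nu$ is at most $3p_{ia}$. Under $\nu$, the distance $\operatorname{dist}(x,x^0)$ is a sum of independent indicators. By (2), its mean and variance are at most $3V$. Using (2) again,
$$\mathbb E_\nu(f_j-y_j)^2\le\mathbb E_\nu\bigl(\operatorname{dist}(x,x^0)+V\bigr)^2\le3V+16V^2\le515V.$$
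Since $1030\alpha\le1/32$, inequalities (11) and (12) prove the lemma. ∎

This completes the proof of Theorem 2.1.

## 3 Lower Bound

We now prove the second half of Theorem 1.1. Like Azrieli and Shmaya (2013), we let two teams compete through a random sign matrix. To gain the factor $\sqrt{\ln m}$, each player takes part in about $\log_2m$ such contests against disjoint groups of opponents.

**Lemma 3.1.** *For every integer $r\ge1$, there is a matrix $A\in\{-1,1\}^{64r\times r}$ with $\|Ay\|_1\ge3r^{3/2}$ for all $y\in\{-1,1\}^r$.*

*Proof.* Choose $A$ uniformly at random and fix $y$. Each entry of $Ay$ has second moment $r$ and fourth moment at most $3r^2$. By the Paley–Zygmund inequality, its absolute value is at least $\sqrt r/2$ with probability at least $3/16$. By the Chernoff bound, fewer than $6r$ entries are this large with probability at most $e^{-3r/2}<2^{-r}$. A union bound over $y$ finishes the proof. ∎

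*Proof of the lower bound in Theorem 1.1.* For $n<65$, let two players play matching pennies with stakes $\delta/2$. Otherwise put
$$L=\min\{\lfloor\log_2m\rfloor,\lfloor n/65\rfloor\},\qquad r=\lfloor n/(65L)\rfloor,$$
and take $A$ from Lemma 3.1.

There are row players $(l,i)\in[L]\times[64r]$ and column players $(h,j)\in[L]\times[r]$. They choose vectors $x^{l,i}$ and $y^{h,j}$ in $\{-1,1\}^L$. Extra actions are duplicates, and extra players have no influence and payoff zero. Column player $(h,j)$ pays row player $(l,i)$ the amount
$$\frac\delta2A_{ij}\,x^{l,i}_h\,y^{h,j}_l.$$
The game is $\delta$-Lipschitz. Its payoffs sum to zero, so the sum of the regrets equals the sum of the best-response payoffs.

A column player's best-response payoff is nonnegative. For the row players, these payoffs sum to
$$\frac\delta2\sum_{l,h}\sum_i\Bigl|\sum_jA_{ij}y_l^{h,j}\Bigr|\ge\frac{3\delta}2L^2r^{3/2}.$$
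One of the $65Lr$ players therefore has regret at least $3\delta L\sqrt r/130=\Omega(\delta\sqrt{nL})$. Since $L=\Theta(\min\{\ln m,n\})$, this is the claimed bound. ∎

## 4 Coloring Generalized Kneser Graphs

For even $N$, the vertices of the generalized Kneser graph $K(N,N/2,s)$ are the subsets of $[N]$ of size $N/2$. Two sets are adjacent if they share fewer than $s$ elements. Balogh et al. (2019) colored this graph with $O(s^2)$ colors using Hadamard matrices, and proved this order optimal for a restricted type of coloring. Theorem 1.2 removes the restriction.

**Corollary 4.1.** *For $s\ge1$ and even $N\ge8s^2$, the chromatic number of $K(N,N/2,s)$ is $\Theta(s^2)$.*

*Proof.* Identify the sets with balanced sign vectors. The number of coordinates in which two of them agree is twice the size of their intersection.

We first recall the upper bound. Take a Hadamard matrix of order $r\in[4s^2,8s^2)$. Color each vertex by a signed row whose inner product with its first $r$ coordinates is at least $\sqrt r$. Two vertices of the same color agree in at least $\sqrt r\ge2s$ coordinates, so the coloring is proper.

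For the lower bound, let $Z_1,\dots,Z_n$ be the classes of a proper coloring. The functions
$$F_0(x)=\frac12\sum_ix_i,\qquad F_j(x)=\frac{\operatorname{dist}(x,-Z_j)-\operatorname{dist}(x,Z_j)}2$$
are odd and Lipschitz. By Theorem 1.2, some $x$ makes all of them at most $\Lambda=O(\sqrt n)$ in absolute value.

There is a balanced vector $x'$ within distance $\Lambda$ of $x$, say $x'\in Z_j$. Then $\operatorname{dist}(x,-Z_j)\le3\Lambda$, so some $x''\in Z_j$ agrees with $x'$ in at most $4\Lambda$ coordinates. Since the coloring is proper, $2s\le4\Lambda$, and hence $n=\Omega(s^2)$. ∎

## 5 Conclusion

The union bound over players in the purification of Lipschitz games is avoidable, and the optimal regret is $\Theta(\delta\min\{n,\sqrt{n\ln m}\})$. Likewise, Spencer's bound requires only oddness and bounded marginals. In both cases, the saving comes from applying the fixed point argument to mildly correlated distributions.

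Our proofs establish existence only, and we have not optimized the constants. The complexity of finding a profile or partition with the optimal guarantee remains open.
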